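# The Price of Trusting a Model: A Tight Regret Frontier for Gray-Box Feedback Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A gray-box controller optimizes a nonlinear system using an approximate model and output measurements. With $p$ inputs, $T$ steps and convex objectives, an exact model gives dimension-free regret $O(\sqrt T)$, whereas the best known model-free regret is $\tilde O(p^{3/2}\sqrt T)$. We determine how much of each guarantee a controller can retain when it is not told how good its model is. If its regret with an exact model must be at most $R$, where $\sqrt T\lesssim R\le\sqrt{pT}$ and $T\ge p^6$, then its best possible worst-case regret is $\tilde\Theta(p^2T/R)$. The best of both worlds is therefore unattainable: a dimension-free guarantee costs $\tilde\Theta(p^2\sqrt T)$ in the worst case. We attain the frontier with a controller that audits its model in a small fraction of the steps. It takes one measurement per step, allows arbitrarily varying objectives and disturbances, and needs no bound on the model error.

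## 1. Introduction

Feedback optimization steers a system towards an efficient operating point by closing the loop around an optimization algorithm. The algorithm needs gradients, which depend on the input-output sensitivity of the system. A model supplies this sensitivity at once, but its errors persist in the closed loop. Probing the system avoids these errors, at a cost that grows with the number of inputs.

Gray-box control aims to be as efficient as the first approach when the model is right and as reliable as the second when it is wrong. An operator rarely knows which case applies. The controller must find out while it runs, and it pays for doing so even when the model turns out to be exact. This article determines that price.

### 1.1. Related Work

**Gray-box feedback optimization.** He et al. (2024b) connect model-based controllers (Hauswirth et al., 2024) with model-free ones (He et al., 2024a) through a convex combination of their gradient estimates. The weights follow an assumed decay rate of the model error. The dynamic regret is $O(p^{2/3}T^{3/4}(C_T+1))$, where $C_T$ is the path length of the optimizers. This is the same order that their analysis gives without a model. Side information on gradients is also used by Chayti et al. (2026) in stochastic optimization and by Wang et al. (2026) with two measurements per step.

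**Bandit convex optimization** is the model-free problem. Its minimax regret lies between $p^{4/3}\sqrt T$ (Rajaraman & Han, 2026) and $p^{3/2}\sqrt T$ (Bakhtiari et al., 2026), up to logarithms. Liu et al. (2025) treat moving comparators.

**Untrusted advice.** Lattimore (2015) characterizes the cost of favoring one arm of a finite bandit. The closest result to ours is due to Cutkosky et al. (2022), for stochastic linear losses on a ball with a suggested action. There the product of the two regrets is $\tilde\Theta(pT)$, so a dimension-free guarantee comes for free. Generic model selection (Agarwal et al., 2017) typically squares the dimension factor of the model-free bound, which here would give the product $p^3T$.

**Borrowed techniques.** Repeating one random perturbation to test advice comes from Cutkosky et al. (2022). Spreading tests over geometric scales goes back to Levin (1987), and the Gaussian arcs are those of the Maurey–Pisier argument (Pisier, 1986). Stopping once the regret is negative follows Bubeck et al. (2017). Inequality (12) is a variant of the regret-switching lemma of Bakhtiari et al. (2026). Our hard instance is a smooth version of the example with which Bakhtiari et al. (2025) bound the information ratio from below.

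### 1.2. Motivations and Contributions

He et al. (2024b) ask when a gray-box controller is preferable to its two ingredients, and how to prove an improvement in a common performance measure. We answer both questions for a model of unknown quality. Let $E_T$ be the cumulative error of the model gradients.

- We design a controller that, for any chosen $R\in[\sqrt T,\sqrt{pT}]$, has regret $\tilde O(\min\{R+E_T,\ p^2T/R\})$ without knowing $E_T$. For $R=\sqrt{pT}$ it keeps the best known model-free rate, and improves on it by a factor $p$ when the model is accurate.
- We show that the product $p^2T$ cannot be reduced, even for smooth objectives with a fixed optimizer.
- We deduce that certifying an $\varepsilon$-optimal input with an unverified model takes $\tilde\Theta(p^2/\varepsilon^2)$ measurements when $\varepsilon\lesssim1/p$.

Section 2 states the problem and Section 3 describes the controller. Sections 4 and 5 give the upper and lower bounds. All proofs are in the appendix.

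## 2. Problem Formulation

Consider a system with steady-state map $y=h(u,d)$, input $u\in\mathbb R^p$ and unknown disturbance $d$. At step $k$ the objective is $\Phi_k(u,y)$, and a model offers an approximation $\hat H_k(u)$ of $\nabla_uh(u,d_k)$. With $y=h(u,d_k)$, the reduced objective and the model gradient are

$$f_k(u)=\Phi_k(u,y),\qquad \hat g_k(u)=\nabla_u\Phi_k(u,y)+\hat H_k(u)^\top\nabla_y\Phi_k(u,y).\tag{1}$$

The controller applies one input $u_k$, measures $y_k$, and learns $\Phi_k$ and $\hat H_k(u_k)$. It can thus compute $f_k(u_k)$ and $\hat g_k(u_k)$.

**Assumption 2.1.** The constraint set $\mathcal U$ is a convex body of diameter at most $D$.

Let $\mathcal U_\tau$ be the set of points within distance $\tau>0$ of $\mathcal U$.

**Assumption 2.2.** On $\mathcal U_\tau$, each $f_k$ is convex, differentiable and $M$-Lipschitz, with $|f_k|\le G$.

**Assumption 2.3.** The objectives, disturbances and measurable maps $\hat H_k(\cdot)$ are fixed before the run.

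No accuracy is assumed, and $\hat g_k$ need not be a gradient field. We clip it to norm $M$, which does not increase its error, and define

$$e_k=\hat g_k-\nabla f_k,\qquad \epsilon_k=\sup_{u\in\mathcal U_\tau}\|e_k(u)\|,\qquad E_T=\sum_{k=1}^T\epsilon_k .$$

As in He et al. (2024b), each input of our controller is a candidate in $\mathcal U$ plus a symmetric dither of norm at most $\tau$. We charge the applied inputs:

$$\mathrm{Reg}_T=\mathbb E\sum_{k=1}^Tf_k(u_k)-\min_{u\in\mathcal U}\sum_{k=1}^Tf_k(u).\tag{2}$$

By convexity, the regret of the candidates is no larger. Constants $C,c>0$ depend only on $D,M,G,\tau$, and a tilde hides powers of $\log(2pT)$.

Bakhtiari et al. (2026) give a polynomial-time algorithm for convex losses $\mathcal U\to[0,1]$ that observes one value per step. With probability $1-\delta$, its regret over $n$ steps is $O(p^{3/2}\sqrt n\,\mathrm{polylog}(pn/\delta))$. We call it the *model-free controller*. After rescaling the losses, its expected regret over any horizon $n\le T$ is at most some $R_{\rm mf}=\tilde O(p^{3/2}\sqrt T)$.

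## 3. Design of the Auditing Gray-Box Controller

The intuition is as follows. From model gradients we construct a Gaussian whose samples cost about $\varepsilon$ each. Its center is $\varepsilon$-optimal provided that the model predicts cost differences under this Gaussian to accuracy $\varepsilon/p$. Checking this takes $(p/\varepsilon)^2$ measurements. We therefore pay $p^2/\varepsilon$ to rule out regret $\varepsilon T$. The difficulty is that the right Gaussian changes with the objectives, and the check must follow it at no further cost in $p$.

Choose a probing rate $0<\rho\le\rho_{\max}:=\min\{1/(2p),\,p^2T/R_{\rm mf}^2\}$, and note that $\rho_{\max}=\tilde\Theta(1/p)$. For a sufficiently large constant $C_0$, set

$$\Lambda=\lceil C_0\log(2pT)\rceil,\quad N=\Lambda p,\quad K=\Lambda^3p,\quad \sigma=\sqrt{T/\rho},\quad V=\Lambda^7\sigma,\quad \eta=\frac1{\rho V}.$$

If $p\sigma>T$, the controller just runs projected gradient descent on $\hat g_k$ with step size $1/\sqrt T$. From now on let $p\sigma\le T$, so that

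$$\rho\sigma=\sqrt{\rho T}=T/\sigma\ge p.\tag{3}$$

There are three kinds of steps.

**Reference steps** construct the Gaussian. They maintain a center $\mu_k\in\mathcal U$, affine maps $Y,\Delta:\mathbb R^p\to\mathbb R^p$, and a budget $\beta$. Let $W$ and $\Delta'$ be the linear parts of $Y$ and $\Delta$, and let $B=W^{-1}$. Initially $\mu_1$ is arbitrary, $Y(u)=N(u-\mu_1)$, $\Delta=0$ and $\beta=1/(2\Lambda)$.

Each step is a reference step independently with probability $\rho$. It applies $a_k=\mu_k+BZ_k$ with $Z_k\sim\mathcal N(0,\mathrm{Id})$, obtains $\hat g=\hat g_k(a_k)$, and makes three updates.

1. Add $\eta Z_k\hat g^\top(u-\mu_k)$ to $\Delta(u)$.
2. If $\operatorname{tr}(\Delta'B)\ge1$, replace $Y$ by $Y+\Delta$ and reset $\Delta$ to zero. This completes the current *window* of steps.
3. Compute a saddle point $(\mu_{k+1},\nu_k)$ of the following problem, and subtract $\nu_k$ from $\beta$:

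$$\min_{x\in\mathcal U}\ \max_{0\le\nu\le\beta}\ \tfrac12\|x-\mu_k+\eta\hat g\|^2+\nu(\|Y(x)\|-K).\tag{4}$$

Other steps leave these variables unchanged. While $\beta>0$, we have $\|Y(\mu_k)\|\le K$.

**Audit steps** compare the model with measurements. Let $J=\lceil\log_2T\rceil+1$. At the start of each window, create $2^l$ *probes* at each level $l=0,\dots,J-1$. Independently, each probe is *active* with probability $\rho$ and receives a seed $\gamma=(\Gamma,\Gamma')$ of two independent standard Gaussian vectors in $\mathbb R^{p+1}$.

Every non-reference step selects a uniform level and then a uniform probe of that level in the current window. A probe $i$ of level $l$ is thus selected with overall probability $\kappa_i=(1-\rho)2^{-l}/J$. If the selected probe is active, the step is an audit step. With a fresh standard Gaussian $\xi\in\mathbb R^p$, set

$$O_k=\big[\,\mathrm{Id},\ -Y(\mu_k)/K\,\big]\in\mathbb R^{p\times(p+1)},\qquad X=\tfrac12O_k\Gamma+\big(\mathrm{Id}-\tfrac14O_kO_k^\top\big)^{1/2}\xi .$$

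Define $X'$ likewise from $\Gamma'$ and a fresh $\xi'$, and let $a(\theta)=\mu_k+B(X\cos\theta+X'\sin\theta)$. Choose one row of the table uniformly.

| Angle $\theta$ | Record |
|---|---|
| $0$ | $6f_k(a(\theta))$ |
| $\pi/2$ | $-6f_k(a(\theta))$ |
| uniform on $[0,\pi/2]$ | $3\pi\,\hat g_k(a(\theta))^\top\dot a(\theta)$ |

With probability $1/2$, apply $a(\theta)$ and take the record. Otherwise apply $2\mu_k-a(\theta)$ and record zero. Given the seed, the mean record is the predicted cost difference along the arc minus the true one:

$$r_k(\gamma)=\mathbb E_{\xi,\xi'}\int_0^{\pi/2}e_k(a(\theta))^\top\dot a(\theta)\,d\theta .\tag{5}$$

Let $U_i$ be the sum of the records of probe $i$, and let $I$ be the elapsed part of its window. The audit score, summed over all windows so far, is

$$S=\sum_{i\text{ active}}\min\Big\{1,\frac{(|U_i|-\vartheta_i)_+}{\rho\sigma}\Big\},\qquad \vartheta_i=\sqrt{\Lambda\kappa_i|I|}+\Lambda .\tag{6}$$

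**Nominal steps** occur when the selected probe is inactive, which has conditional probability $\lambda_k=\sum_{i\text{ inactive}}\kappa_i$. They maintain $z\in\mathcal U$ and $\alpha\in[0,1]$, apply $x_k=(1-\alpha)z+\alpha\mu_k$ without dither, and update simultaneously

$$z\leftarrow\mathrm{Proj}_{\mathcal U}\Big(z-\frac{\hat g_k(x_k)}{\sqrt T}\Big),\qquad \alpha\leftarrow\mathrm{Proj}_{[0,1]}\Big(\alpha-\frac{\hat g_k(x_k)^\top(\mu_k-z)}{\sqrt T}\Big).\tag{7}$$

**Switching rule.** The model-free controller takes over permanently once one of the following holds at the end of a step.

- (S1) $\beta=0$.
- (S2) $N$ windows are complete, or $W$ has a singular value below $N/2$.
- (S3) $S\ge\Lambda$.
- (S4) $\sum_{\rm nominal}f_k(x_k)-\rho^{-1}\sum_{\rm reference}\lambda_kf_k(a_k)\ge\Lambda^2p\sigma$.

*Remark 3.1.* Before the switch, at most $2\rho T$ steps are dithered in expectation. In the unlikely event that a dither exceeds $\tau$, the controller omits it and holds its candidate until the end.

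## 4. Performance Certificates

We write w.h.p. for probability at least $1-(2pT)^Ce^{-\Lambda/C}$. The two lemmas concern the run that ignores (S3), (S4) and the limit on the dither; see Appendix A.1. Let $T_0$ be the first step of this run at which (S1) or (S2) holds, or $T$ if there is none. For $t\le T_0$, let $\mathcal I(t)$ be the partition of $\{1,\dots,t\}$ into windows. Define

$$r_I=\sum_{k\in I}r_k,\qquad m(t)=\sum_{I\in\mathcal I(t)}\mathbb E_\gamma|r_I(\gamma)|,\qquad \bar f_k=\mathbb E_Zf_k(\mu_k+BZ),\qquad Q=\Lambda^9p\sigma .$$

The first lemma shows that $m(t)$ captures every model error that can harm the reference steps.

**Lemma 4.1.** *W.h.p., for every $t\le T_0$ with $m(t)\le\Lambda^3\sigma$, condition (S2) fails at $t$, and*

$$\sum_{k\le t}(\bar f_k-f_k(\mu_k))\le Q,\qquad \max_{u\in\mathcal U}\sum_{k\le t}(\bar f_k-f_k(u))\le\begin{cases}-Q/8&\text{if (S1) holds at }t,\\ Q&\text{otherwise.}\end{cases}$$

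*Proof.* See Appendix A.2. □

The second lemma shows that the audit detects when $m(t)$ becomes large.

**Lemma 4.2.** *(i) If $E_T\le p\sigma$, then $m(t)\le\sigma$ for all $t\le T_0$, and w.h.p. (S3) never holds. (ii) For any model, w.h.p. (S3) holds at the first $t\le T_0$ with $m(t)\ge\Lambda^3\sigma/2$, if there is one.*

*Proof.* See Appendix A.3. □

**Theorem 4.3.** *Under Assumptions 2.1–2.3, for every $0<\rho\le\rho_{\max}$ the controller of Section 3 satisfies*

$$\mathrm{Reg}_T\le C\min\Big\{\sqrt T+\Lambda^9\big(p\sqrt{\rho T}+E_T\big),\ \ \Lambda^9p\sqrt{T/\rho}\Big\}.\tag{8}$$

*Proof.* See Appendix A.4. □

The table compares the resulting guarantees, up to logarithms.

| Controller | Exact model | Arbitrary model |
|---|---|---|
| Model-based | $\sqrt T$ | $T$ |
| Model-free | $p^{3/2}\sqrt T$ | $p^{3/2}\sqrt T$ |
| Auditing, $\rho\approx p^{-2}$ | $\sqrt T$ | $p^2\sqrt T$ |
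| Auditing, $\rho\approx p^{-1}$ | $\sqrt{pT}$ | $p^{3/2}\sqrt T$ |

Restarting gives a bound in the measure used by He et al. (2024b).

**Corollary 4.4.** *Restart the controller every $\lceil T^{2/3}\rceil$ steps, tuned to the block length with $\rho=\min\{p^{-2},\rho_{\max}\}$. For any sequence $u_k^*\in\mathcal U$ with path length $C_T=\sum_k\|u_{k+1}^*-u_k^*\|$,*

$$\mathbb E\sum_{k=1}^T\big(f_k(u_k)-f_k(u_k^*)\big)\le2MT^{2/3}C_T+\tilde O\big(\min\{T^{2/3}+E_T,\ p^2T^{2/3}\}\big).$$

*Proof.* See Appendix A.5. □

This lowers their exponent from $3/4$ to $2/3$ with no knowledge of $E_T$ or $C_T$. We do not claim that it is optimal in $C_T$.

## 5. Fundamental Limits

In this section $\mathcal U$ is the unit ball and $(D,\tau,M,G)=(2,1,4,9)$. The lower bounds cover every randomized controller with inputs in $\mathcal U_\tau$, even one that knows the objectives and the whole model in advance.

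**Theorem 5.1.** *Suppose that a controller has $\mathrm{Reg}_T\le R$ whenever $E_T=0$. Then on some instance*

$$\mathrm{Reg}_T\ge c\min\{p^2T/R,\ T/p\}-\sqrt T.\tag{9}$$

*All instances used have $4$-smooth objectives whose minimizer is constant in time.*

*Proof.* See Appendix A.6. □

Since the minimizer is constant, (9) also applies to dynamic regret with $C_T=0$. Let $\mathrm{Reg}^\star(R)$ be the least worst-case regret among the controllers whose regret is at most $R$ whenever the model is exact.

**Corollary 5.2.** *If $T\ge p^6$ and $C\sqrt T\le R\le\sqrt{pT}$, then*

$$\mathrm{Reg}^\star(R)=\tilde\Theta\big(p^2T/R\big).\tag{10}$$

*Proof.* See Appendix A.7. □

A controller with dimension-free regret under an exact model must therefore lose a factor $\sqrt p$ against the model-free guarantee, up to logarithms. Conversely, a controller that keeps that guarantee must lose $\sqrt p$ under an exact model.

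The result has a counterpart in sample complexity. Let the pairs $(f_k,\hat g_k)$ be i.i.d., with $f=\mathbb Ef_k$. An *$\varepsilon$-certifier* takes at most $n$ measurements and then either rejects the model or returns an input in $\mathcal U$. It must reject an exact model with probability at most $0.1$. For every model, it must return an input $u$ with $f(u)>\min_{\mathcal U}f+\varepsilon$ with probability at most $0.1$.

**Corollary 5.3.** *For $\varepsilon\le1/(16p)$, the least $n$ for which an $\varepsilon$-certifier exists is $p^2/\varepsilon^2$, up to constants and powers of $\log(p/\varepsilon)$.*

*Proof.* See Appendix A.7. □

## 6. Conclusion

For convex objectives, the regret with an exact model and the regret with an arbitrary model have optimal product $p^2T$, up to logarithms, over the range in Corollary 5.2. A controller attains this frontier by using its model to decide where the model should be tested. We have not optimized the logarithmic factors. Our analysis does not cover models that are refitted to closed-loop data or systems with transients, and it does not determine the frontier for moving comparators.

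## A. Appendix

### A.1. Conventions

Within the proofs, $C$ does not depend on $C_0$, so $\Lambda$ may be taken larger than any such constant. Matrix norms are operator norms unless stated otherwise.

**Unbounded dither.** Extend $f_k$ to the convex $M$-Lipschitz function $\inf_{x\in\mathcal U_\tau}\{f_k(x)+M\|\cdot-x\|\}$. Outside $\mathcal U_\tau$, let $\nabla f_k=\hat g_k$ be a measurable subgradient. The chain rule holds almost everywhere along smooth arcs, so (5) remains valid.

We analyze the controller that applies every dither. For $k\le T_0$ we have $\|B\|\le2/N$ and $\|O_k\|^2\le2$. Each dither is $B$ times a standard Gaussian vector, so w.h.p. all dithers have norm at most $2/\sqrt N\le\tau$. In that case the analyzed and actual controllers coincide.

All cumulative costs below have second moment $O(T^2)$. Discarding the complement of a w.h.p. event therefore changes their expectations by $O(1)$.

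**Two conditionings.** Let $\chi_k$ indicate a reference step, and let $\mathcal R$ be the $\sigma$-field generated by all $(\chi_k,Z_k)$. It determines $T_0$, the windows, the centers, the maps $Y$ and the functions $r_k$. Seeds and activations are independent of $\mathcal R$. Let $\mathcal F_{k-1}$ contain the history before step $k$, including the probes of the current window.

**Concentration.** Consider adapted random vectors $v_k$ in a Euclidean space. Suppose that, given $\mathcal F_{k-1}$, $v_k$ vanishes outside an event of probability at most $\kappa$. Suppose also that $\mathbb E\exp(\|v_k\|/(Cb))\le2$ conditionally on that event. Bernstein's inequality for Hilbert-space martingales (Pinelis, 1994, Theorem 3.3) and a union bound show that w.h.p., for all intervals $I\subseteq\{1,\dots,T\}$,

$$\Big\|\sum_{k\in I}\big(v_k-\mathbb E[v_k\mid\mathcal F_{k-1}]\big)\Big\|\le b\big(\sqrt{\Lambda\kappa|I|}+\Lambda\big).\tag{11}$$

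### A.2. Proof of Lemma 4.1

**Step 1: one step.** With $a=\mu_k+BZ$, define

$$g_k=\mathbb E_Z\nabla f_k(a),\qquad A_k=\mathbb E_Z[Z\nabla f_k(a)^\top],\qquad c_k=\operatorname{tr}(A_kB).$$

By Gaussian integration by parts, $A_kB$ is the Hessian at zero of the convex function $x\mapsto\mathbb E_Zf_k(\mu_k+B(x+Z))$. It is thus symmetric positive semidefinite. Convexity also gives $f_k(\mu_k)\le\bar f_k\le f_k(\mu_k)+c_k$. We claim that for $u\in\mathcal U$ and $\|w\|\le1/\Lambda$,

$$\bar f_k-f_k(u)\le-(g_k^\top+w^\top A_k)(u-\mu_k)+3c_k+1/T.\tag{12}$$

Let $\mathcal D(x)=f_k(x)-f_k(a)-\nabla f_k(a)^\top(x-a)$, which lies in $[0,2M\|x-a\|]$. Then

$$f_k(u)-f_k(\mu_k)=\nabla f_k(a)^\top(u-\mu_k)+\mathcal D(u)-\mathcal D(\mu_k).$$

Multiply by $1+w^\top Z$ and take expectations, using

$$(1+w^\top Z)(\mathcal D(u)-\mathcal D(\mu_k))\ge-2\mathcal D(\mu_k)-(|w^\top Z|-1)_+(\mathcal D(u)+\mathcal D(\mu_k)).$$

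We have $\mathbb E\mathcal D(\mu_k)=f_k(\mu_k)-\bar f_k+c_k\le c_k$. The last product has expectation at most $1/T$, by Cauchy–Schwarz and the Gaussian tail. Together with $\bar f_k\le f_k(\mu_k)+c_k$, this proves (12).

**Step 2: the errors are small.** For $I\in\mathcal I(t)$ define

$$\mathcal E_I=\sum_{k\in I}\left(\eta\chi_k\begin{bmatrix}1\\Z_k\end{bmatrix}\hat g_k(a_k)^\top-\frac1V\begin{bmatrix}g_k^\top\\A_k\end{bmatrix}\right)BO_k,\qquad \delta_I=\|\mathcal E_I\|.$$

Since $\eta\rho=1/V$, this matrix is a sum of martingale differences plus $\mathcal B_I/V$, where

$$\mathcal B_I=\sum_{k\in I}\mathbb E_Z\left[\begin{bmatrix}1\\Z\end{bmatrix}e_k(a)^\top\right]BO_k .$$

Apply (11) in Frobenius norm with $b=\eta\sqrt p/N$ and $\kappa=\rho$. There are at most $N$ windows. By Cauchy–Schwarz and (3), the norms of the martingale parts sum to at most

$$\frac{\eta\sqrt p}{N}\big(\sqrt{\Lambda\rho NT}+N\Lambda\big)=\eta\big(\sqrt{\rho T}+\Lambda\sqrt p\big)\le2\Lambda^{-6}.$$

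We next recover $\mathcal B_I$ from $r_I$. Fix $k$ and average over the seed and $\xi,\xi'$. The vector $X$ is standard Gaussian and $\mathbb E[X\Gamma^\top]=O_k/2$, so $\mathbb E[\Gamma\mid X]=O_k^\top X/2$. The pair

$$(\Gamma_\theta,X_\theta)=(\Gamma,X)\cos\theta+(\Gamma',X')\sin\theta$$

and its derivative $(\dot\Gamma_\theta,\dot X_\theta)$ are independent copies of $(\Gamma,X)$. The integrand $\zeta=e_k(\mu_k+BX_\theta)^\top B\dot X_\theta$ of (5) is odd in the second pair, and

$$\mathbb E[\zeta\dot\Gamma_\theta^\top]=\tfrac12\mathbb E_Z[e_k(a)^\top]BO_k,\qquad \mathbb E[\zeta\Gamma_\theta\dot\Gamma_\theta^\top]=\tfrac14\Pi,\qquad \Pi:=O_k^\top\mathbb E_Z[Ze_k(a)^\top]BO_k.$$

Substitute $\Gamma=\Gamma_\theta\cos\theta-\dot\Gamma_\theta\sin\theta$ and $\Gamma'=\Gamma_\theta\sin\theta+\dot\Gamma_\theta\cos\theta$. Only terms linear in $\dot\Gamma_\theta$ survive, and integration over $\theta$ gives

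$$\mathbb E[r_k\Gamma'^\top]=\tfrac12\mathbb E_Z[e_k(a)^\top]BO_k,\qquad \mathbb E[r_k\Gamma'\Gamma'^\top]=\tfrac18(\Pi+\Pi^\top),\qquad \mathbb E[r_k\Gamma\Gamma'^\top]=\tfrac\pi{16}(\Pi-\Pi^\top).$$

The first $p$ rows of $O_k^\top$ form the identity. Hence the first row of $\mathcal B_I$ is $2\mathbb E[r_I\Gamma'^\top]$, and its other rows are the first $p$ rows of $\mathbb E[r_I(4\Gamma'+\frac8\pi\Gamma)\Gamma'^\top]$.

Independence of $X_\theta$ and $\dot X_\theta$ also gives $\mathbb E\zeta^2\le\epsilon_k^2\|B\|^2$, so

$$(\mathbb E_\gamma r_k^2)^{1/2}\le\pi\epsilon_k/N\le1.\tag{13}$$

Testing $\mathcal B_I$ against unit vectors produces three terms $\mathbb E[r_I\phi]$ with bounded coefficients. Each $\phi$ is a standard normal variable or a product of two. Splitting at $|\phi|=\Lambda$ and using (13) on the tail yields $|\mathbb E[r_I\phi]|\le\Lambda\mathbb E|r_I|+1/T$. Thus $m(t)\le\Lambda^3\sigma$ implies

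$$\delta:=\sum_{I\in\mathcal I(t)}\delta_I\le2\Lambda^{-6}+\frac{C(\Lambda m(t)+1)}V\le\frac1{8\Lambda}.\tag{14}$$

The remaining steps are deterministic. They use (14) and two further w.h.p. facts: $\|Z_k\|\le\sqrt N$ for all $k$, and there are at most $3\Lambda\rho T$ reference steps.

**Step 3: the windows.** The lower left $p\times p$ block of $\mathcal E_I$ is $\hat P_I-P_I$. Here $\hat P_I$ is the value of $\Delta'B$ accumulated over $I$, and $P_I=V^{-1}\sum_{k\in I}A_kB\succeq0$.

One step changes $\operatorname{tr}\hat P_I$ by at most one, so $\operatorname{tr}\hat P_I\le2$ and $\operatorname{tr}P_I\le2+p\delta_I$. Therefore

$$\sum_{k\le t}(\bar f_k-f_k(\mu_k))\le\sum_{k\le t}c_k\le3NV\le Q.\tag{15}$$

A completed window multiplies $W$ on the left by

$$\mathrm{Id}+\hat P_I=(\mathrm{Id}+P_I)\big(\mathrm{Id}+(\mathrm{Id}+P_I)^{-1}(\hat P_I-P_I)\big).$$

The singular values of this matrix are at least $1-\delta_I$, so those of $W$ are at least $N(1-\delta)>N/2$. A completed window also has $\operatorname{tr}P_I\ge(1-p\delta_I)_+$, which gives

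$$\log|\det(\mathrm{Id}+\hat P_I)|\ge\log(1+\operatorname{tr}P_I)+p\log(1-\delta_I)\ge\log2-3p\delta_I.$$

On the other hand, $\|W\|\le N+\eta M\sqrt N\,T\le N(1+T)$. The number $n$ of completed windows thus satisfies $n\log2-p\le p\log(1+T)$. Hence $n<N$, and (S2) fails.

**Step 4: the regret.** Fix $u\in\mathcal U$. Let $Y_1,\dots,Y_{n+1}$ be the maps formed by the end of step $t$. Let $\bar Y=\max_j\|Y_j(u)\|$, attained at $j^*$.

The saddle value of (4) is nonnegative, and its objective is $1$-strongly convex in $x$. So at each reference step

$$\tfrac12\|\mu_{k+1}-u\|^2\le\tfrac12\|\mu_k-\eta\hat g_k(a_k)-u\|^2+\nu_k(\bar Y-K).$$

Let $\nu=\sum_k\nu_k\le1/(2\Lambda)$. Telescoping and $\eta^2\rho T=\Lambda^{-14}$ give

$$\eta\sum_{k\le t}\chi_k\hat g_k(a_k)^\top(\mu_k-u)\le C+\nu(\bar Y-K).\tag{16}$$

Let $w^*=Y_{j^*}(u)/(\Lambda\bar Y)$, or $w^*=0$ if $\bar Y=0$. Apply (12) with $w=w^*$ in the windows $j<j^*$ and with $w=0$ afterwards. Since

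$$u-\mu_k=BO_k\begin{bmatrix}Y(u)\\K\end{bmatrix},$$

replacing $g_k/V$ and $A_k/V$ by their sampled counterparts costs at most $2\delta_I(\bar Y+K)$ in window $I$. The sampled terms containing $w^*$ telescope to

$$-w^{*\top}(Y_{j^*}(u)-Y_1(u))\le(ND-\bar Y)/\Lambda .$$

With (14)–(16), we obtain

$$\frac1V\sum_{k\le t}(\bar f_k-f_k(u))\le CN+\Big(\nu-\frac1\Lambda+2\delta\Big)\bar Y+(2\delta-\nu)K\le CN+\frac K{4\Lambda}-\nu K.$$

Now $K/\Lambda=\Lambda N=Q/V$, so the right side is at most $Q/V$. Under (S1) we have $\nu=1/(2\Lambda)$, and it is at most $-Q/(8V)$. □

### A.3. Proof of Lemma 4.2

Call a seed *good* if $\|\Gamma\|,\|\Gamma'\|\le\sqrt N$. There are at most $4T^2$ probes, so w.h.p. all seeds are good. For a good seed, $|r_k|\le C$ and the records satisfy the hypothesis of (11) with $b=1$. Hence w.h.p., for all active probes and at all times,

$$|U_i-\kappa_ir_I(\gamma_i)|\le\vartheta_i.\tag{17}$$

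**(i)** By (13), $m(t)\le\pi E_T/N\le\sigma$. By (17), the score never exceeds

$$\sum_{i\text{ active}}\min\Big\{1,\ \frac{\kappa_i}{\rho\sigma}\sum_k|r_k(\gamma_i)|\Big\},$$

where the inner sum runs over the whole window of probe $i$, up to $T_0$. Given $\mathcal R$, this is a sum of independent variables in $[0,1]$. The $\kappa_i$ of each window sum to at most one, so its mean is at most $\pi E_T/(N\sigma)\le1$. By Chernoff's bound it is below $\Lambda$ w.h.p.

**(ii)** The step $t$ in question is determined by $\mathcal R$. By (17), the score at $t$ is at least

$$S'=\sum_{i\text{ active}}\min\Big\{1,\frac{(\kappa_i|r_I(\gamma_i)|-2\vartheta_i)_+}{\rho\sigma}\Big\}.$$

Given $\mathcal R$, this too is a sum of independent variables in $[0,1]$. All seeds have the same law. Writing $\kappa_l,\vartheta_l$ for the values at level $l$ in window $I$, we get

$$\mathbb E[S'\mid\mathcal R]=\sum_{I\in\mathcal I(t)}\mathbb E_\gamma\sum_l\frac{\rho(1-\rho)}{J\kappa_l}\min\Big\{1,\frac{(\kappa_l|r_I|-2\vartheta_l)_+}{\rho\sigma}\Big\}.$$

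Let $\phi_I=\Lambda^2\big(\sqrt{|I|}+|I|/(\rho\sigma)\big)$. Fix a good seed with $x:=|r_I|\ge\phi_I$, and recall that $x\le C|I|$. Then $\kappa^*=\Lambda^2|I|/x^2$ lies in $[1/T,\Lambda^{-2}]$. Since $J\le\Lambda$, some level has $\kappa_l\in[\kappa^*/2,\kappa^*]$. At this level,

$$\kappa_lx\ge\max\Big\{\Lambda\sqrt{\kappa_l|I|/2},\ \frac{\Lambda^2}{2C}\Big\}\ge4\vartheta_l,\qquad \kappa_lx\le\frac{\Lambda^2|I|}{x}\le\rho\sigma .$$

Its term in the sum over $l$ is therefore at least $x/(4J\sigma)$.

By (13), seeds that are not good contribute at most one to $m(t)$. There are at most $N$ windows and $pT\le\sigma^2$, so $\sum_I\phi_I\le\Lambda^2(\sqrt{NT}+\sigma)\le2\Lambda^{5/2}\sigma$. It follows that

$$\mathbb E[S'\mid\mathcal R]\ge\frac{m(t)-1-2\Lambda^{5/2}\sigma}{4J\sigma}\ge\frac{\Lambda^2}{16}.$$

By Chernoff's bound, $S'\ge\Lambda$ w.h.p. □

### A.4. Proof of Theorem 4.3

Projected gradient descent with step size $1/\sqrt T$ has regret at most $C\sqrt T$ on any sequence of at most $T$ bounded linear losses (Zinkevich, 2003). If $p\sigma>T$, the regret is thus at most $C\min\{\sqrt T+E_T,T\}$, which implies (8).

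Now let $p\sigma\le T$, and let $u^\star$ attain the minimum in (2). The steps after a switch add at most $R_{\rm mf}\le p\sigma$ to the expected regret. By (11) and (3), w.h.p. the statistic in (S4) is within $4\Lambda\sigma$ of

$$L_t=\sum_{k\le t}\lambda_k(f_k(x_k)-\bar f_k)$$

at every step $t\le T_0$.

**Arbitrary model.** Let $\bar t$ be the switching time, or $T$ if there is no switch. Let $T_1$ be the step in Lemma 4.2(ii), or $T_0$ if there is none. Then $T_1$ is determined by $\mathcal R$, and $\bar t\le T_1$ w.h.p. By (13), $m$ changes by at most one per step, so Lemma 4.1 applies to all $t\le T_1$.

Define the cost of the audit dither by

$$o_k=\mathbb E\big[(f_k(u_k)-f_k(\mu_k))\mathbf 1\{k\text{ is an audit step}\}\mid\mathcal F_{k-1}\big].$$

The dither is symmetric, so $o_k\ge0$. Averaging over seeds and activations gives $\mathbb E[o_k\mid\mathcal R]\le\rho(\bar f_k-f_k(\mu_k))$. Since $f_k(\mu_k)\le\bar f_k$,

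$$\mathbb E[f_k(u_k)\mid\mathcal F_{k-1}]\le\bar f_k+\lambda_k(f_k(x_k)-\bar f_k)+o_k .$$

By optional stopping,

$$\mathrm{Reg}_T\le\mathbb E\sum_{k\le\bar t}(\bar f_k-f_k(u^\star))+\mathbb EL_{\bar t}+\mathbb E\sum_{k\le T_1}o_k+R_{\rm mf}+C .$$

By Lemma 4.1, the first and third terms are each at most $Q+C$. Condition (S4) fails before $\bar t$, so the second is at most $2\Lambda^2p\sigma$. Hence $\mathrm{Reg}_T\le CQ$, which is the second bound in (8).

If $E_T>p\sigma$, then $Q\le\Lambda^9E_T$, and the first bound follows as well.

**Accurate model.** Let $E_T\le p\sigma$. The two updates in (7) are projected gradient descent on linear losses. Compare $z$ with $u^\star$, and compare $\alpha$ with $0$ and with $1$. By convexity, for every $t$,

$$\sum_{k\le t,\ \rm nominal}(f_k(x_k)-f_k(v_k))\le C(\sqrt T+E_T)\quad\text{for }v_k\equiv u^\star\text{ and for }v_k=\mu_k.\tag{18}$$

The second case, together with (11) and $f_k(\mu_k)\le\bar f_k$, gives $L_t\le C\Lambda p\sigma$ w.h.p. So (S4) never holds. By the two lemmas, neither do (S2) and (S3). At a cost of $O(1)$, we may therefore assume that the run lasts until $T_0$ and switches only under (S1).

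Put $b_k=\bar f_k-f_k(u^\star)$ and $\Sigma=\sum_{k\le T_0}b_k$. We have $\sqrt{\Lambda\rho T}+\Lambda\le\rho Q/50$. By (11), the following inequalities, which are determined by $\mathcal R$, hold w.h.p.:

$$\sum_{k\le T_0}\chi_k(f_k(a_k)-f_k(u^\star))\le\rho\Sigma+\frac{\rho Q}{50},\qquad \Sigma':=\sum_{k\le T_0}(1-\chi_k)b_k\le(1-\rho)\Sigma+\frac{\rho Q}{50}.$$

Condition on $\mathcal R$. A non-reference step is an audit step with probability $\rho$, and its input is then distributed as $\mu_k+BZ$. Audit steps thus contribute $\rho\Sigma'$ in expectation. By (18), nominal steps contribute at most $C(\sqrt T+E_T)+\min\{0,(1-\rho)\Sigma'\}$.

If (S1) does not occur, then $\Sigma\le Q$, and the conditional regret is at most $C(\sqrt T+E_T)+4\rho Q$.

If (S1) occurs, then $\Sigma\le-Q/8$. The conditional regret, including the model-free steps, is then at most

$$C(\sqrt T+E_T)+\Sigma+Q/25+R_{\rm mf}\le Cp\sigma-Q/8+Q/25<0 .$$

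Since $\rho Q=\Lambda^9p\sqrt{\rho T}$, the first bound in (8) follows. □

### A.5. Proof of Corollary 4.4

In each block, replace the comparator by its first value. This costs at most $M\lceil T^{2/3}\rceil C_T$ in total. Then sum (8) over the at most $2T^{1/3}$ blocks, and use that a sum of minima is at most the minimum of the sums. □

### A.6. Proof of Theorem 5.1

**The instances.** Let $\Phi_k(u,y)=y$ and $y=F(u)+d_k$. The $d_k$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. For $s\in(0,1]$, let $F_0(u)=s\|u\|^2/2$. In every instance the model is $\hat H_k(u)=su^\top$, which is exact for $F=F_0$.

Let $\omega=1+1/p$. Define $\varphi$ on $[0,\infty)$ by $\varphi'(t)=\max\{t,\min\{2\omega t,\omega\}\}$ and $\varphi(t)=t^2/2$ for $t\ge\omega$. For a unit vector $v$, let

$$F_v(u)=s\big(v^\top u+\varphi(\|u-v\|)-\varphi(1)\big).$$

The derivative $\varphi'$ is nondecreasing, $4$-Lipschitz and zero at the origin. So $F_v$ is convex and $4$-smooth. On $\mathcal U_\tau$ it is $4$-Lipschitz and bounded by $8$. Its global minimizer is $(1-\frac1{2\omega})v\in\mathcal U$, and $F_v(v/2)=-s/(2p)$.

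**The instances are hard to distinguish.** Let $\delta_v=F_0-F_v$. We claim that for $v$ uniform on the sphere and every $u$,

$$\mathbb E_v\,\delta_v(u)^2\le\frac{Cs^2}{p^3}\min\{\|u\|^2,\ 1/p\}.\tag{19}$$

Write $t=\|u-v\|$ and $\psi(t)=t^2/2-\varphi(t)$. Then $\delta_v(u)=s(\psi(t)-\psi(1))$, with $|\psi'(t)|\le(\omega-t)_+$ and $0\le\psi(t)\le(\omega-t)_+^2/2$.

If $\|u\|^2\le1/p$, then $|t-1|\le|t^2-1|\le x:=\|u\|^2+2|v^\top u|$. Thus $|\delta_v(u)|\le sx(x+1/p)$. Since $(\mathbb E_vx^4)^{1/4}\le C\|u\|/\sqrt p\le C/p$, (19) follows.

If $\|u\|^2>1/p$, then

$$(\omega-t)_+\le(\omega^2-t^2)_+\le\big(3/p+2v^\top u-\|u\|^2\big)_+\le3/p+(v^\top u)^2/\|u\|^2 .$$

The fourth moment of the right side is at most $C/p^4$, and $\psi(1)\le1/(2p^2)$. This proves (19).

**Change of measure.** Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the run under $F_0$ and $F_v$. The hypothesis gives $\mathbb E_0\sum_kF_0(u_k)\le R$. Take $s=c\min\{1,p^3/R\}$ with $c$ small. By (19), some $v$ satisfies

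$$\mathbb E_0\sum_k\delta_v(u_k)^2\le CsR/p^3\le10^{-4}.\tag{20}$$

The event $\mathcal A=\{\sum_k\delta_v(u_k)^2\le10^{-2}\}$ then has $\mathbb P_0(\mathcal A)\ge0.99$.

Stop the run just before the first measurement that would take this sum above $10^{-2}$. The square root of the disturbance density has a derivative with squared $L^2$ norm $\pi^2/4$. Hence two translates of the density at distance $\delta$ have Hellinger affinity at least $1-2\delta^2$.

Condition on the randomness of the controller. With a remaining allowance $x\le10^{-2}$, the laws of the remaining stopped transcript have affinity at least $1-2x$. This follows by backward induction, because $(1-2\delta^2)(1-2(x-\delta^2))\ge1-2x$ for $\delta^2\le x$. The stopped transcripts are therefore within total variation $\sqrt{1-0.98^2}\le0.2$. For every event $\mathcal C$ determined by the transcript and the randomness of the controller,

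$$\mathbb P_v(\mathcal C\cap\mathcal A)\ge\mathbb P_0(\mathcal C)-0.21.\tag{21}$$

In particular, $\mathbb P_v(\mathcal A)\ge3/4$. On $\mathcal A$ we have $\sum_kF_v(u_k)\ge-\sum_k|\delta_v(u_k)|\ge-\sqrt T/10$. The realized regret is always nonnegative, so its expectation is at least $\frac34\big(\frac{sT}{2p}-\frac{\sqrt T}{10}\big)$. Some fixed disturbance sequence attains at least this average, which proves (9). □

### A.7. Proofs of Corollaries 5.2 and 5.3

**Corollary 5.2.** For the upper bound, apply (8) with $\rho=\min\{\rho_{\max},\,cR^2/(\Lambda^{18}p^2T)\}$. For the lower bound, $R\ge\sqrt T\ge p^3$, so the minimum in (9) equals $p^2T/R\ge p^{3/2}\sqrt T$. The range of $R$ is nonempty only if $p\ge C^2$. For large $C$, the term $\sqrt T$ in (9) is therefore absorbed. □

**Corollary 5.3, upper bound.** Take $\rho=1/(2p)$; the two lemmas do not use the condition involving $R_{\rm mf}$. Choose $T=(p^3/\varepsilon^2)\,\mathrm{polylog}(p/\varepsilon)$ so that $2Q\le\varepsilon T$. Run only the reference and audit steps. The data are i.i.d., so skipping the nominal steps does not change the law of the others.

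Reject if one of (S1)–(S3) holds, or if more than $100\rho T$ measurements are requested. The latter has probability at most $0.02$ by Markov's inequality. Otherwise return the average of $\mu_1,\dots,\mu_T$.

Let $u^\star$ minimize $f$ over $\mathcal U$. By Azuma's inequality, w.h.p. all partial sums of $f_k(\mu_k)-f_k(u^\star)$ are within $\sqrt{\Lambda T}<Q/8$ of those of $f(\mu_k)-f(u^\star)\ge0$. With an exact model, the lemmas then exclude (S1)–(S3) w.h.p. With any model, they show that w.h.p. an accepted run has $\sum_k(f(\mu_k)-f(u^\star))\le2Q$. By convexity, the returned input is $\varepsilon$-optimal.

**Corollary 5.3, lower bound.** Use the instances of Appendix A.6 with $s=16p\varepsilon$. If $n\le cp^2/\varepsilon^2$, then (19) gives a $v$ for which the left side of (20) is at most $10^{-4}$. Hence (21) holds.

Under $F_0$, with probability at least $0.8$ the certifier returns an input $u$ with $F_0(u)\le\varepsilon$. Such an input has $\|u\|^2\le1/8$. Since $F_v(0)=0$ and $\nabla F_v(0)=-sv/p$, convexity gives $F_v(u)>-6\varepsilon$, whereas $\min F_v\le-8\varepsilon$. By (21), the certifier returns such an input under $F_v$ with probability at least $0.59$, which contradicts its definition. □
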